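# A Direct Proof of Higher-Order Optimality Conditions for Star-Shaped Preference Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short direct proof of the necessary condition of Michalak and Studniarski for strict local minimizers of order $m$ in set-valued optimization with a star-shaped preference mapping. The proof applies the growth inequality to one pair of points and passes to the limit. It improves their constant $\alpha/2^m$ to the sharp constant $\alpha$. The derivative of the constraint mapping must be nonempty in the direction considered. The original proof assumes this tacitly, and we show that the statement is false without it. We also shorten the proof of their application to convex economies whose preference sets have interior points.

**Keywords** Set-valued optimization · Strict local minimizers · Star-shaped preferences · Welfare economics

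**Mathematics Subject Classification** 49J52 · 49J53 · 91B15

## 1 Introduction

A consumer who can be satiated may prefer only a bounded set of states to the present one, and such a set cannot be described by an ordering cone. This leads to optimization problems in which each state $y$ comes with its own set $P(y)$ of better states. Michalak and Studniarski [7] studied strict local minimizers of order $m$ in this setting. Their main result [7, Theorem 1] says that, for star-shaped preferences, the $m$-th order derivative of the objective in an admissible direction stays away from the set of improvements. From it they derive optimality conditions for a model of welfare economics.

Conditions of this type for scalar functions appear in Studniarski [8]. For problems ordered by a cone, isolated minimizers were studied through distance functions by Ginchev, Guerraggio and Rocca [4] and, for set-valued objectives, by Crespi, Ginchev and Rocca [1]. Strict minimality for set-valued mappings was developed by Flores-Bazán and Jiménez [3]. According to [7], the closest predecessors of the main theorem are a result of Li, Sun and Zhu [6] for cones and one of Studniarski [9] without functional constraints. We know of no proof of the full theorem other than the one in [7].

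That proof proceeds by contradiction. It splits each difference quotient into an improvement and an error, rescales the two parts separately, and compares balls of different radii at the cost of a factor $2^m$. Here we fix one preferred point in advance, which makes all these steps unnecessary. The resulting proof uses only the definitions. We retain two ingredients of [7]: the short verification of feasibility, and the contraction of preferred points toward the reference point. Dividing a growth inequality by the $m$-th power of the step and taking the limit is the standard device of the scalar theory (cf. [8]).

One point in the statement needs care. In [7] the derivative of the constraint mapping is required to lie in an open cone, and the proof then picks an element of this derivative. If empty derivatives are allowed, the statement is false. We prove it for all the directions of [7] with nonempty derivative, and also for all nonzero directions contingent to the feasible set. We show that in every remaining direction it fails for some objective.

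Section 2 collects the definitions, and Section 3 contains the proof. Section 4 treats the economic application. Section 5 gives examples concerning the hypotheses and the constant.

## 2 Preliminaries

Throughout, $X$, $Y$ and $Z$ are real normed spaces, $m$ is a positive integer, and $B_Y(y,r)$ denotes an open ball in $Y$. The notions below are those used in [7].

**Definition 1** A *preference mapping* is a mapping $P:Y\rightrightarrows Y$ with $y\notin P(y)$ for every $y$. It is *star-shaped at* $\bar y$ if

$$\bar y+t(p-\bar y)\in P(\bar y)\quad\text{for all } p\in P(\bar y),\ t\in\,]0,1[. \tag{1}$$

**Definition 2** Let $\bar x\in M\subseteq X$. A vector $u$ belongs to the *contingent cone* $K(M,\bar x)$ if there are $h_n\to0^+$ and $u_n\to u$ with $\bar x+h_nu_n\in M$ for all $n$. It belongs to the *radial tangent cone* $\tilde K(M,\bar x)$ if one can take $u_n\equiv u$.

**Definition 3** Let $F:X\rightrightarrows Y$ and $\bar y\in F(\bar x)$. A vector $v$ belongs to the *lower derivative* $\underline d^mF(\bar x,\bar y)(u)$ if, for all $h_n\to0^+$ and $u_n\to u$, there are $v_n\to v$ with

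$$\bar y+h_n^mv_n\in F(\bar x+h_nu_n)\quad\text{for all } n.$$

Requiring this only for $u_n\equiv u$ defines $\underline D^mF(\bar x,\bar y)(u)$. The superscript is omitted when $m=1$.

**Definition 4** Let $\bar x\in S\subseteq X$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *strict local minimizer of order $m$* for $F$ over $S$ with respect to $P$ if $F(\bar x)\cap P(\bar y)=\emptyset$ and, for some $\alpha>0$ and some neighborhood $U$ of $\bar x$,

$$\|y-p\|\ge\alpha\|x-\bar x\|^m\quad\text{for all } x\in (S\cap U)\setminus\{\bar x\},\ y\in F(x),\ p\in P(\bar y). \tag{2}$$

Inequality (2) is the condition $(F(x)+\bar y-P(\bar y))\cap B_Y(\bar y,\alpha\|x-\bar x\|^m)=\emptyset$ of [7, Definition 5], written element by element.

## 3 Necessary Optimality Conditions

Let $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $M\subseteq X$ be given, and let $Q\subseteq Z$ be a closed convex cone with nonempty interior. The problem is

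$$\text{Minimize } F(x)\ \text{ over }\ S:=\{x\in M: G(x)\cap(-Q)\ne\emptyset\}. \tag{3}$$

**Theorem 1** *Let $(\bar x,\bar y)$ be a strict local minimizer of order $m$ for problem (3) with respect to a preference mapping $P$ that is star-shaped at $\bar y$. Let $\alpha$ and $U$ be as in (2), and let $\bar z\in G(\bar x)\cap(-Q)$. If $u\in K(M,\bar x)\setminus\{0\}$ and*

$$\underline dG(\bar x,\bar z)(u)\cap(-\operatorname{int}Q)\neq\emptyset, \tag{4}$$

*then, for every $\beta\in\,]0,\alpha]$,*

$$\underline d^mF(\bar x,\bar y)(u)\cap\big(B_Y(0,\beta\|u\|^m)+P(\bar y)-\bar y\big)=\emptyset. \tag{5}$$

*Proof* Choose $h_n\to0^+$ and $u_n\to u$ with $x_n:=\bar x+h_nu_n\in M$. By (4), there are $z_n\to z\in-\operatorname{int}Q$ with $\bar z+h_nz_n\in G(x_n)$. For large $n$ this point lies in $-Q-Q=-Q$, so $x_n\in S$.

Fix $v\in\underline d^mF(\bar x,\bar y)(u)$ and $p\in P(\bar y)$. By Definition 3 and (1), there are $v_n\to v$ such that, for large $n$,

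$$\bar y+h_n^mv_n\in F(x_n)\qquad\text{and}\qquad \bar y+h_n^m(p-\bar y)\in P(\bar y).$$

Since $x_n\to\bar x$ and $u\ne0$, eventually $x_n\in U\setminus\{\bar x\}$. Apply (2) to the two displayed points and divide by $h_n^m$:

$$\|v_n-(p-\bar y)\|\ge\alpha\|u_n\|^m.$$

In the limit, $\|v-(p-\bar y)\|\ge\alpha\|u\|^m$, which gives (5). □

*Remark 1* Theorem 1 of [7] asserts (5) for $\beta=\alpha/2^m$, with (4) replaced by

$$\underline dG(\bar x,\bar z)(u)\subseteq-\operatorname{int}Q. \tag{6}$$

Its other hypotheses are the same as ours. Its proof selects an element of $\underline dG(\bar x,\bar z)(u)$ just before formula (22) of [7], and so presupposes that this set is nonempty. In that case (6) implies (4). Example 1 below shows that nonemptiness cannot be omitted.

**Corollary 1** *Let $(\bar x,\bar y)$, $P$ and $\alpha$ be as in Theorem 1, and let $\beta\in\,]0,\alpha]$.*

(a) *Condition (5) holds for every $u\in K(S,\bar x)\setminus\{0\}$. Here the feasible set $S$ may be arbitrary, and no condition on $G$ is needed.*

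(b) *Theorem 1 and part (a) remain true when $K$ and $\underline d$ are replaced throughout by $\tilde K$ and $\underline D$.*

*Proof* For (a), choose $x_n\in S$ from the start and use the second paragraph of the proof above. For (b), take $u_n\equiv u$. □

Part (a) contains [7, Corollary 1]. Part (b) contains [7, Theorem 2], again with the derivative of $G$ understood to be nonempty.

The only nonzero directions in $K(M,\bar x)$ that satisfy (6) and are not yet covered have an empty constraint derivative and lie outside $K(S,\bar x)$. None of them can be added, whatever the constraints are.

**Proposition 1** *Let $\bar x\in S\subseteq X$ and $u\notin K(S,\bar x)$. Take $Y=\mathbb R$, $\bar y=0$ and $P(y)=\,]-\infty,y[$. There is a mapping $F$ for which $(\bar x,0)$ is a strict local minimizer of order $m$ over $S$, while (5) fails for every $\beta>0$.*

*Proof* Put $F(x)=\{\|x-\bar x\|^m\}$ for $x\in S$ and $F(x)=\{0\}$ otherwise. Definition 4 holds with $\alpha=1$. If $h_n\to0^+$ and $u_n\to u$, then only finitely many of the points $\bar x+h_nu_n$ belong to $S$, so $0\in\underline d^mF(\bar x,0)(u)$. Since $u\neq0$, the set $B_Y(0,\beta\|u\|^m)+P(0)$ also contains $0$. □

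## 4 Applications to Welfare Economics

The model of [7, Section 5] has a normed commodity space $E$, convex production sets $S_1,\dots,S_k\subseteq E$, a convex set $W\subseteq E$ of initial supplies, and $n$ consumers with preferences $P_i:E^n\rightrightarrows E$. For $x=(y_1,\dots,y_k,w)\in E^{k+1}$, put

$$\sigma(x):=y_1+\dots+y_k+w,\qquad F(x):=\{z\in E^n: z_1+\dots+z_n=\sigma(x)\}.$$

One minimizes $F$ over $\Omega:=S_1\times\dots\times S_k\times W$ with respect to the preference mapping $L(z):=\prod_{i=1}^nP_i(z)$.

We separate aggregate sets in $E$, as in the classical proof of the second welfare theorem [2]. The only outside result needed is Eidelheit's theorem [5, Theorem 3.16]: if $C,T\subseteq E$ are nonempty convex sets with $\operatorname{int}C\ne\emptyset$ and $T\cap\operatorname{int}C=\emptyset$, then $\sup_C\pi\le\inf_T\pi$ for some $\pi\in E^*\setminus\{0\}$.

**Theorem 2** *Let $(\bar x,\bar z)$, where $\bar x=(\bar y_1,\dots,\bar y_k,\bar w)$, be a strict local minimizer of order $1$ for $F$ over $\Omega$ with respect to $L$. Assume that $\Omega\neq\{\bar x\}$ and that, for each $i$, the set $P_i(\bar z)\cup\{\bar z_i\}$ is convex and $\operatorname{int}P_i(\bar z)\ne\emptyset$. Then there is $\pi\in E^*\setminus\{0\}$ such that:*

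(i) *$\sum_i\langle\pi,z_i\rangle\ge0$ whenever $z\in F(y_1,\dots,y_k,w)$ with $y_j\in K(S_j,\bar y_j)$ for all $j$ and $w\in K(W,\bar w)$;*

(ii) *$\langle\pi,e-\bar z_i\rangle\le0$ for all $i$ and all $e\in P_i(\bar z)$;*

(iii) *$\langle\pi,e-\bar z_i\rangle<0$ for all $i$ and all $e\in\operatorname{int}P_i(\bar z)$.*

*Proof* Put $A_i:=P_i(\bar z)-\bar z_i$, $C_i:=A_i\cup\{0\}$ and $C:=C_1+\dots+C_n$. The set $C$ is convex and contains each $C_i$, so it has interior points. Convexity of $C_i$ gives $tA_i\subseteq A_i$ for $t\in\,]0,1[$. Hence $L$ is star-shaped at $\bar z$, and $C_i\subseteq\operatorname{cl}A_i$.

Let $0\neq u\in\Omega-\bar x$. Then $u\in\tilde K(\Omega,\bar x)$ by convexity, and $F(u)\subseteq\underline DF(\bar x,\bar z)(u)$ because the graph of $F$ is a linear subspace. By Corollary 1(b), $F(u)$ is at positive distance from $\prod_iA_i$. It therefore misses $\prod_iC_i$, which means that $\sigma(u)\notin C$. Since $\Omega$ is convex and is not a singleton, such vectors $u$ accumulate at $0$, so $\sigma(0)\notin\operatorname{int}C$.

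Thus the convex set $T:=\sigma(\Omega-\bar x)$ misses $\operatorname{int}C$. As $0\in C\cap T$, Eidelheit's theorem gives $\pi\ne0$ with $\pi\le0$ on $C$ and $\pi\ge0$ on $T$. The set $T$ contains every $S_j-\bar y_j$ and $W-\bar w$, so $\pi\ge0$ on the corresponding contingent cones. Adding these inequalities gives (i). The inclusion $A_i\subseteq C$ gives (ii). Finally, (iii) follows from (ii), since a nonzero linear functional has no local maximum. □

*Remark 2* Taking $z^*=(\pi,\dots,\pi)$ yields [7, Theorem 6], where the contingent cones are assumed nontrivial and pointed. Nontriviality implies $\Omega\neq\{\bar x\}$, and pointedness is not needed. The argument also dispenses with Propositions 2 and 3 and Theorem 3 of [7].

## 5 Examples

In both examples $X=Y=Z=M=\mathbb R$, $Q=[0,+\infty[$, $P(y)=\,]-\infty,y[$ and $\bar x=\bar y=\bar z=0$.

*Example 1* (An empty constraint derivative.) Let $m=1$, $F(x)=\{x\}$ and $G(x)=\{-\sqrt[3]{x}\}$. Then $S=[0,+\infty[$, and $(0,0)$ is a strict local minimizer of order $1$ with $\alpha=1$. Take $u=-1$. Along $u_n\equiv-1$ the difference quotients of $G$ equal $h_n^{-2/3}\to+\infty$. Hence $\underline dG(0,0)(-1)=\emptyset$, and (6) holds vacuously. However,

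$$\underline dF(0,0)(-1)=\{-1\}\subseteq P(0),$$

so (5) fails for every $\beta>0$. The same computation applies to $\underline D$. Theorems 1 and 2 of [7] must therefore be read with nonempty constraint derivatives.

*Example 2* (Sharpness.) Let $m$ be arbitrary, $F(x)=\{x^m\}$ and $G(x)=[-x,+\infty[$. Again $S=[0,+\infty[$, and Definition 4 holds with $\alpha=1$. We have

$$\underline dG(0,0)(u)=[-u,+\infty[,\qquad \underline d^mF(0,0)(u)=\{u^m\}.$$

Every $u>0$ satisfies (4), whereas no direction satisfies (6). For $u>0$, condition (5) says that $u^m\notin\,]-\infty,\beta u^m[$, that is, $\beta\le1$. So the bound $\beta\le\alpha$ in Theorem 1 cannot be improved for any $m$.

## 6 Conclusions

For star-shaped preferences, the necessary condition of order $m$ is the limit of the growth inequality (2), taken at a value of the objective and at a fixed preferred point contracted by the factor $h_n^m$. The growth constant survives unchanged. The constraint mapping serves only to provide a feasible sequence, and one element of its derivative in $-\operatorname{int}Q$ is enough for that. In the convex economy of Section 4, a single separation then gives a multiplier common to all consumers.

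## References

1. Crespi, G.P., Ginchev, I., Rocca, M.: First-order optimality conditions in set-valued optimization. Math. Methods Oper. Res. **63**, 87–106 (2006)
2. Debreu, G.: Valuation equilibrium and Pareto optimum. Proc. Natl. Acad. Sci. USA **40**, 588–592 (1954)
3. Flores-Bazán, F., Jiménez, B.: Strict efficiency in set-valued optimization. SIAM J. Control Optim. **48**, 881–908 (2009)
4. Ginchev, I., Guerraggio, A., Rocca, M.: From scalar to vector optimization. Appl. Math. **51**, 5–36 (2006)
5. Jahn, J.: Vector Optimization. Springer, Berlin (2004)
6. Li, S.J., Sun, X.K., Zhu, S.K.: Higher-order optimality conditions for strict minimality in set-valued optimization. J. Nonlinear Convex Anal. **13**, 281–291 (2012)
7. Michalak, A., Studniarski, M.: Higher-order optimality conditions in set-valued optimization with respect to general preference mappings. Set-Valued Var. Anal. **30**, 975–993 (2022)
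8. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
9. Studniarski, M.: Optimization with respect to general preference mappings. Folia Math. **19**, 50–54 (2017)
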